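# On the Number of Examples per Task in Meta-Learning and the Axioms of Set Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervised learner turns labeled examples into a hypothesis. A meta-learner receives $n$ tasks with $m$ examples each, and selects from a family $\mathbb H$ a hypothesis class that should suit future tasks. For some families, a fixed $m$ is enough for the error to vanish as $n$ grows. For finite VC families and worst-case empirical risk minimization, the least such $m$ is known to be a dual Helly number. We ask whether the axioms of set theory determine how many examples per task are needed when the family is infinite but provably learnable.

They do not, even for halfspaces. Let $\mathbb H_d$ be the family whose $j$-th class consists of the halfspaces in $\mathbb R^d$ with integer coefficients of magnitude at most $j$. We show that Borel learners need exactly $d+1$ examples per task. For unrestricted learners and discrete distributions, *every* value from $1$ to $d+1$ is consistent with ZFC. One example suffices exactly when $2^{\aleph_0}<\aleph_\omega$. Under Martin's axiom two suffice, and this holds for every increasing VC family on $\mathbb R^d$. Each of the values $2,\dots,d+1$ occurs in a model with $2^{\aleph_0}=\aleph_{\omega+1}$, so even the size of the continuum does not settle the question.

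## 1 Introduction

In supervised learning, one fixes a hypothesis class and uses examples to choose a member of it. The class often comes with a budget, such as the number of bits allowed for each weight. The right budget depends on the tasks to be solved.

Meta-learning makes this choice from experience. In the model of Baxter (2000), tasks, also called domains, are drawn independently from an unknown meta-distribution. The learner sees a sample from each training domain and returns a class to be used on new domains. For example, suppose that every user of a device will get a personal linear classifier with integer weights. The manufacturer has a few examples from each of many past users and must decide how large the weights may be. How many examples from each user does this take?

### 1.1 Meta-learnability

Alon, Hanneke, Moran and Shalit (2024) studied this model for finite families of VC classes. They explained the restriction to finite families by exhibiting an uncountable family whose learnability is independent of ZFC. Their family encodes the EMX problem of Ben-David et al. (2019).

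Our example seems safe from such difficulties. It has countably many classes, each class is finite, and an explicit rule based on margins learns it.

### 1.2 Learning surface

The learning surface of Alon et al. records the error as a function of the number of domains $n$ and the number of examples per domain $m$. Letting $n$ tend to infinity singles out the least $m$ for which the error vanishes.

We show that this number can be undecided by ZFC although learnability is provable. With few examples per domain, the learner cannot tell which examples belong together, so it cannot even evaluate a candidate class. Whether it can nevertheless choose a safe budget is a question of infinite combinatorics. For halfspaces we determine all of its consistent answers.

## 2 Problem setup

### 2.1 The meta-learning model

Let $\mathcal Z=\mathcal X\times\{0,1\}$, $\mathbb N=\{1,2,\dots\}$ and $\mathfrak c=2^{\aleph_0}$. A *domain* $D$ is a distribution over $\mathcal Z$, and a *meta-distribution* $Q$ is a distribution over domains. As in the EMX problem, all distributions are discrete, so every function is measurable with respect to them. Our upper bounds allow countable supports, and our lower bounds use finite supports.

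The errors of a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ are
$$
L_D(\mathcal H)=\inf_{h\in\mathcal H}\Pr_{(x,y)\sim D}(h(x)\ne y),\qquad L_Q(\mathcal H)=\mathbb E_{D\sim Q}L_D(\mathcal H).
$$
For a sample $S$, we write $L_S$ for the error under its empirical distribution.

A *family* $\mathbb H$ is a set of classes. It is a *VC family* if their VC dimensions have a common finite bound. A finite set of examples is *realizable* by a class if some hypothesis in the class labels it correctly, and by a family if it is realizable by one of its classes. Let $\mathrm{RE}(\mathbb H)$ be the set of $Q$ with $\inf_{\mathcal H\in\mathbb H}L_Q(\mathcal H)=0$.

A training set $S\sim Q^{(n,m)}$ consists of $m$ independent examples from each of $n$ domains drawn independently from $Q$. A *learner* is a function $\mathcal A$ from training sets to $\mathbb H$. It is a *meta-ERM* if its output realizes each of the $n$ samples.

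**Definition 2.1 (Increasing family).** A family is *increasing* if it has the form $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$. The *integer halfspace family* $\mathbb H_d$ is the increasing VC family on $\mathbb R^d$ with
$$
\mathcal H_j=\left\{x\mapsto\mathbf 1(w\cdot x+b>0)\ :\ w\in\mathbb Z^d,\ b\in\mathbb Z,\ \|w\|_\infty\le j,\ |b|\le j\right\}.
$$

A learner for an increasing family outputs an index, and raising the index never increases the error. Every learner can therefore be turned into a meta-ERM at no cost. Randomization does not lower the optimal error either: replacing a random index by its $(1-\delta)$-quantile multiplies the error by at most $1/(1-\delta)$.

### 2.2 Learning surface

**Definition 2.2 (Optimal learning surface).** For a family $\mathbb H$, let
$$
\varepsilon^*(n,m)=\inf_{\mathcal A}\sup_{Q\in\mathrm{RE}(\mathbb H)}\mathbb E_{S\sim Q^{(n,m)}}L_Q(\mathcal A(S)).
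$$
This function is non-increasing in both arguments. The *required number of examples per domain* is
$$
m^*(\mathbb H)=\min\left\{m\in\mathbb N:\lim_{n\to\infty}\varepsilon^*(n,m)=0\right\},
$$
with $\min\emptyset=\infty$.

### 2.3 Main results

Our main theorem lists all consistent values of $m^*(\mathbb H_d)$.

**Theorem 1 (Every value is consistent).** *Let $d\ge1$. ZFC proves that $1\le m^*(\mathbb H_d)\le d+1$. If ZFC is consistent, then for every $k\in\{1,\dots,d+1\}$ so is*
$$
\mathrm{ZFC}\ +\ m^*(\mathbb H_d)=k.
$$
*For $k\ge2$, one may also require that $\mathfrak c=\aleph_{\omega+1}$ and that $\varepsilon^*(n,k-1)\ge1/k$ for all $n$.*

*Proof idea.* We use forcing to add functions that assign a safe budget to every set of at most $k$ examples. We then show that the forcing does not help a learner who misses one of $k$ examples in every domain. The sets of objects that such a learner can see satisfy a Helly property of order $k$. This lets us fix all of the learner's answers before fixing the difficulty of the domains.

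The full proof is in Appendix A.4. The next theorem collects what can be said without forcing.

**Theorem 2 (Borel learners, one example and two examples).** *Let $d\ge1$.*

1. *A Borel learner for $\mathbb H_d$ has vanishing error with $d+1$ examples per domain. With $d$ examples per domain, every Borel learner has worst-case error at least $1/(d+1)$, for every $n$.*
2. *$m^*(\mathbb H_d)=1$ if and only if $\mathfrak c<\aleph_\omega$. Otherwise $\varepsilon^*(n,1)\ge1/2$ for every $n$.*
3. *Under Martin's axiom, every increasing VC family with $|\mathcal X|\le\mathfrak c$ satisfies $m^*\le2$.*

So the answer for any implementable rule is $d+1$, and learners that do better are necessarily non-Borel. Theorem 1 concerns the definition in which learners are arbitrary functions, and it limits what a combinatorial theory of that definition can achieve.

To see why, consider the sequence of traces of $\mathcal H_1,\mathcal H_2,\dots$ on a finite set of points. This sequence is eventually constant, and the existence of points with a prescribed sequence is a first-order statement about the real field. Its truth value is the same in all our models. Hence no parameter computed from these traces can provably distinguish $m^*=1$ from $m^*=d+1$.

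Alon et al. asked whether the best and worst meta-ERMs can behave differently in the number of examples per domain. For integer halfspaces on the line, ZFC cannot tell.

**Corollary 1 (Best and worst meta-ERMs).** *For $\mathbb H_1$, the worst meta-ERM needs exactly two examples per domain. Some meta-ERM needs only one if and only if $\mathfrak c<\aleph_\omega$.*

One might have hoped to obtain different values of $m^*$ by letting $\mathfrak c$ run through $\aleph_1,\aleph_2,\dots$. Our last result shows that on sets of these sizes, $m^*$ depends only on finite restrictions, for every family. For finite $Y\subseteq\mathcal Z$, define $\varepsilon^*_Y$ like $\varepsilon^*$, but allow only meta-distributions whose domains are supported on $Y$.

**Theorem 3 (Compactness below $\aleph_\omega$).** *Let $\mathbb H$ be any family with $|\mathcal X|<\aleph_\omega$. For every $m$,*
$$
\lim_{n\to\infty}\varepsilon^*(n,m)=\lim_{n\to\infty}\ \sup_{Y\text{ finite}}\varepsilon^*_Y(n,m).
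$$

The right side is zero for increasing families. By Theorem 2, the equality therefore fails for $\mathbb H_1$ whenever $\mathfrak c\ge\aleph_\omega$. Theorems 2 and 3 and Corollary 1 are proved in Appendix A.3.

## 3 Related work

Aliakbarpour et al. (2024) showed that small certificates of non-realizability allow meta-learning with a bounded number of examples per task. In particular, $r+2$ examples suffice for halfspaces over a shared $r$-dimensional linear representation.

Independence from ZFC entered learning theory with Ben-David et al. (2019). They proved that EMX learnability of the finite subsets of $[0,1]$ is equivalent to $\mathfrak c<\aleph_\omega$. Hart (2019) related this to a theorem of Kuratowski (1951) and showed that the underlying compression functions cannot be Borel. Reductions from EMX give independence for bandit learning (Hanneke and Yang, 2023) and for proper multiclass learning (Asilis et al., 2025). Caro (2021) and Lechner and Ben-David (2023) study other obstacles to deciding or characterizing learnability. Asilis et al. (2024) prove a compactness theorem for transductive learning.

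We borrow several ideas. Lemma A.1 is the argument of Ben-David et al. written with sample splitting. Lemma 4.4(b) uses a classical polarized partition argument (see Erdős, Hajnal and Rado, 1965). Adding functions on finite sets by finite approximations is a standard forcing technique (see Komjáth and Shelah, 2000), and fragments of Martin's axiom have been separated by arity before (see Barnett, 1992). Systems of elementary submodels indexed by finite sets appear in Shelah (1988). Ours is built with Kuratowski's free set argument.

The closest work is Alon et al. (2024). For finite VC families, they showed that the worst meta-ERM has vanishing error exactly when $m$ is at least the dual Helly number of the family. Their independence result concerns learnability itself, uses continuum many classes, and is settled by the value of $\mathfrak c$. Ours concerns a countable family of finite classes that is provably learnable, and it persists when $\mathfrak c$ is fixed. We know of no earlier sample size in learning theory that has been shown to take arbitrarily many consistent values at one value of the continuum.

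## 4 Analysis

### 4.1 When few examples suffice

Write $[Y]^{\le k}$ for the nonempty subsets of $Y$ with at most $k$ elements.

**Definition 4.1 (Level and gauge).** Fix an increasing family. The *level* $c(S)$ of a finite set $S\subseteq\mathcal Z$ is the least $j$ such that $\mathcal H_j$ realizes every subset of $S$ that the family realizes. The level is finite and monotone in $S$.

Let $Y$ be any set with a monotone function $c$ from its finite subsets to $\mathbb N$. A *$k$-gauge* on $Y$ is a function $f:[Y]^{\le k}\to\mathbb N$ such that
$$
c(S)\le\max_{T\in[S]^{\le k}}f(T)\qquad\text{for every nonempty finite }S\subseteq Y. \tag{1}
$$

If the dual Helly number of the family is at most $k$, then $f=c$ is a $k$-gauge. A general gauge may overestimate the levels of small sets in order to cover the large sets that contain them. A learner does not even need one gauge on all of $\mathcal Z$, because it can spend domains to locate a smaller set first.

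**Definition 4.2 (Depth).** Let $\mathcal C$ be a collection of sets. Its members have *depth* $0$ over $\mathcal C$. A set has depth at most $r+1$ if it is the union of a well-ordered increasing chain of sets of depth at most $r$.

Taking initial segments shows that a set of size at most $\aleph_r$ has depth at most $r+1$ over the finite sets.

**Lemma 4.1 (Gauges give learners).** *Let $\mathbb H$ be an increasing VC family. If $\mathcal Z$ has finite depth over its subsets that carry a $k$-gauge, then $m^*(\mathbb H)\le k$. A Borel gauge on all of $\mathcal Z$ gives a Borel learner.*

**Lemma 4.2 (Three sources of gauges).**

*(a) Every finite set carries a $1$-gauge.*

*(b) Under Martin's axiom, every set of size less than $\mathfrak c$ carries a $2$-gauge.*

*(c) For $\mathbb H_d$, the set $\mathcal Z$ carries a Borel $(d+1)$-gauge.*

*Proof idea.* The learner returns the largest gauge value that it sees. For (b), when two finite gauges are merged, every new set contains a new pair, and that pair may receive a large value. For (c), the margin of a separable set is determined by $d+1$ of its points.

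The full proofs are in Appendix A.1.

### 4.2 When few examples fail

Fix $1\le t\le d$ and identify $\mathbb R^t$ with $\mathbb R^t\times\{0\}\subseteq\mathbb R^d$.

**Definition 4.3 (Configurations and views).** For $N\in\mathbb N$, let $I=\{1,\dots,N\}\times\{0,\dots,t\}$. A *configuration* is a point $x\in(\mathbb R^t)^I$. Its $i$-th *block* is the labeled set
$$
\{(x_{i,0},1),(x_{i,1},0),\dots,(x_{i,t},0)\}.
$$
The configuration is *$j$-hard* if the $t+1$ points of each block are affinely independent and no block is realizable by $\mathcal H_j$.

A *view* is a vector $o\in\{0,\dots,t\}^N$, which omits one point from each block. Let $I_o=\{(i,a)\in I:a\ne o_i\}$, and let $\pi_o$ be the projection to the coordinates in $I_o$.

**Definition 4.4 (The principle $P_t$).** $P_t$ is the following statement. For every $N$ and every choice of functions $F_o:(\mathbb R^t)^{I_o}\to\mathbb N$, one for each view, there are $j$ and a $j$-hard configuration $x$ such that $F_o(\pi_ox)\le j$ for all $o$.

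**Lemma 4.3 (Lower bound from $P_t$).** *If $P_t$ holds, then $\mathbb H_d$ satisfies $\varepsilon^*(n,t)\ge1/(t+1)$ for every $n$. If $P_t$ holds for Borel functions, then the same bound holds for Borel learners.*

**Lemma 4.4 (Two cases of $P_t$).**

*(a) $P_t$ holds for Borel functions.*

*(b) If $\mathfrak c\ge\aleph_\omega$, then $P_1$ holds.*

*Proof idea.* Each block serves as a domain. If there are many blocks, the training set is very likely contained in one view. A block is hard when its positive point is close enough to the convex hull of its negative points, but any $t$ points of such a block can look generic. A Baire category argument then gives (a), and an iterated pigeonhole argument gives (b).

The full proofs are in Appendix A.2.

### 4.3 Forcing a prescribed number of examples

By Lemmas 4.1 and 4.3, it remains to add $k$-gauges while making $P_{k-1}$ true for all functions.

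**Theorem 4 (A model for each $k$).** *Assume the generalized continuum hypothesis (GCH), and let $2\le k\le d+1$. There is a ccc forcing extension in which, for the family $\mathbb H_d$:*

1. *$\mathfrak c=\aleph_{\omega+1}$;*
2. *$\mathcal Z$ is the union of an increasing $\omega_1$-chain of sets that carry $k$-gauges;*
3. *$P_{k-1}$ holds.*

*Proof idea.* We add $\aleph_\omega$ Cohen points. Then, $\omega_1$ times, we add a $k$-gauge on all examples that exist so far.

Given names for the functions $F_o$, we choose Cohen points to form the configuration, and an elementary submodel $M_o$ that contains exactly those of them that belong to the view $o$. We decide the values of the $F_o$ one at a time, defining gauges only on sets that lie in some $M_o$. If all subsets of size at most $k$ of a set lie in such models, then so does the whole set. The gauges therefore never restrict the level of a complete block, and in the last step we are free to make every block hard.

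The full proof is in Appendix A.4.

## 5 Future work

For halfspaces, geometry bounds $m^*$ in every model. We do not know whether ZFC bounds $m^*$ by a function of the VC dimension for all increasing families on $\mathbb R^d$. By Theorem 2, a counterexample can exist only in a model where Martin's axiom fails.

Restricting to Borel learners gave a definite answer in our example. It would be useful to characterize that answer for general Borel families. Lemma 4.4(a) suggests that a characterization should involve the topology of the instance space as well as finite traces.

Finally, we considered only realizable meta-distributions. The agnostic version of the question is open.

## A Appendix

### A.1 Upper bounds

**Lemma A.1 (Locating a small set).** *Suppose that $\mathcal Z$ has depth at most $r$ over $\mathcal C$. For every $s$ there is a rule that maps $rs$ independent draws from any discrete distribution $\mu$ on $\mathcal Z$ to a set $Y\in\mathcal C$ with $\mathbb E\,\mu(\mathcal Z\setminus Y)\le r/(s+1)$.*

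*Proof.* Start with $Y=\mathcal Z$ and repeat the following step $r$ times. Write $Y=\bigcup_\xi Y_\xi$, using a chain of sets of smaller depth that was fixed in advance. The rank of $z$ is the least $\xi$ with $z\in Y_\xi$, or $0$ if $z\notin Y$. Draw $s$ fresh points and replace $Y$ by $Y_\xi$, where $\xi$ is their largest rank.

By exchangeability, a further point has rank strictly larger than all $s$ of them with probability at most $1/(s+1)$. This bounds the expected mass lost in the step. ∎

**Proof of Lemma 4.1.** Use $(r+1)s$ domains, where $r$ bounds the depth. Apply Lemma A.1 to the first example of each of the first $rs$ domains, with $\mu=\mathbb E_{D\sim Q}D$. This gives a set $Y$ with a $k$-gauge $f$ fixed in advance.

For a sample $T$ of size $k$, let $\bar f(T)$ be the maximum of $f$ over the nonempty subsets of $T\cap Y$, or $1$ if there are none. The learner outputs $\mathcal H_j$, where $j$ is the maximum of $\bar f$ over the remaining $s$ samples.

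For the analysis, draw a fresh domain $D\sim Q$ and a sample $S\sim D^\ell$ with $\ell\ge k$. The uniform convergence theorem of Vapnik and Chervonenkis (1971) gives
$$
L_D(\mathcal H_j)\le\mathbb E_SL_S(\mathcal H_j)+\beta(\ell),
$$
where $\beta(\ell)\to0$ and $\beta$ depends only on the VC bound of the family.

Since $Q$ is discrete and realizable, $\inf_iL_D(\mathcal H_i)=0$. Every example of $S$ has positive mass under $D$, so the family realizes $S$. Hence $L_S(\mathcal H_j)>0$ implies $c(S)>j$. By (1), in that case either $S\not\subseteq Y$, or some $k$ positions of $S$ form a sample $T$ with $\bar f(T)>j$.

Given $Y$, each such $T$ is exchangeable with the last $s$ training samples. Therefore
$$
\mathbb E\,L_Q(\mathcal H_j)\le\beta(\ell)+\frac{r\ell+\binom\ell k}{s+1}.
$$
This bound does not depend on $Q$. Let $s\to\infty$ and then $\ell\to\infty$. If $r=0$ and $f$ is Borel, the learner is Borel. ∎

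We next define the partial order that is used both with Martin's axiom and in the forcing construction. Fix $k\ge2$, a set $Y$ and a monotone function $c$. Let $g$ be a function from a finite subset of $[Y]^{\le k}$ to $\mathbb N$, and put $u(g)=\bigcup\operatorname{dom}g$. A *clique* of $g$ is a nonempty set $S$ with $[S]^{\le k}\subseteq\operatorname{dom}g$. We call $g$ a *partial gauge* if it satisfies (1) for every clique $S$. Let $\mathbb G_k(Y,c)$ be the set of partial gauges, ordered by extension.

Recall that a partial order is *ccc* if every uncountable set of its elements contains two with a common extension. Martin's axiom says that in a ccc partial order, any collection of fewer than $\mathfrak c$ dense sets is met by a single filter.

**Lemma A.2 (Partial gauges).**

*(a) Extend a partial gauge to finitely many new sets, giving each the value $v$. If every clique $S$ of the extension has $c(S)\le v$, then the extension is a partial gauge.*

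*(b) If two partial gauges $g,g'$ are both defined and equal on all of $[u(g)\cap u(g')]^{\le k}$, then $g\cup g'$ is a partial gauge.*

*(c) $\mathbb G_k(Y,c)$ is ccc. For each $T\in[Y]^{\le k}$, the set $\{g:T\in\operatorname{dom}g\}$ is dense. The union of a filter meeting all these sets is a $k$-gauge on $Y$.*

*Proof.* (a) A clique of the extension either was a clique before or has a subset with value $v$.

(b) The union is a function, because any set in both domains lies in $u(g)\cap u(g')$. Let $S$ be a clique of the union. It cannot contain both a point $y\in u(g)\setminus u(g')$ and a point $y'\in u(g')\setminus u(g)$, since $k\ge2$ and $\{y,y'\}$ is in neither domain. So we may assume $S\subseteq u(g)$. Any subset of $S$ in $\operatorname{dom}g'$ then lies in $u(g)\cap u(g')$, and so belongs to $\operatorname{dom}g$. Thus $S$ is a clique of $g$.

(c) For finite $u\supseteq u(g)$, part (a) with $v=c(u)$ extends $g$ to all of $[u]^{\le k}$. This proves density.

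Given uncountably many partial gauges, extend each $g$ to $[u(g)]^{\le k}$. By the $\Delta$-system lemma, uncountably many of the finite sets $u(g)$ have the same pairwise intersection $u_0$. There are only countably many functions from $[u_0]^{\le k}$ to $\mathbb N$, so two of the gauges agree there. They are compatible by (b).

Finally, if a filter meets all the stated dense sets, then every nonempty finite $S\subseteq Y$ is a clique of one of its members. ∎

**Proof of Lemma 4.2.** For (a), take the constant function $c(Y)$. For (b), apply Martin's axiom to Lemma A.2(c) with $k=2$.

For (c), let $\gamma(T)$ be the distance between the convex hulls of the positive and negative points of $T$. Put
$$
R(T)=\max\left\{1,\ \max_{(x,y)\in T}\|x\|_2,\ 1/\gamma(T)\right\},\qquad f(T)=\left\lceil4dR(T)^3\right\rceil,
$$
omitting the term $1/\gamma(T)$ if a label is missing or $\gamma(T)=0$. The function $f$ is Borel.

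It suffices to consider a nonempty finite set $S$ realizable by $\mathbb H_d$, put $R=\max\{R(T):T\in[S]^{\le d+1}\}$, and realize $S$ with coefficients of magnitude at most $4dR^3$. If only one label occurs, $\mathcal H_1$ realizes $S$. Otherwise $\gamma=\gamma(S)>0$. Let $p$ and $q$ be closest points of the positive and negative hulls, and put $w=(p-q)/\gamma$.

Positive points satisfy $w\cdot x\ge w\cdot p$, and negative points satisfy $w\cdot x\le w\cdot q$. Both $p$ and $q$ are convex combinations of points that attain equality. The projections of these two sets of points to $w^\perp$ therefore have intersecting convex hulls. Kirchberger's theorem (1903) says that if two finite sets in $\mathbb R^{d-1}$ have intersecting convex hulls, then so do two subsets of total size at most $d+1$. These subsets give $T\in[S]^{\le d+1}$ with $\gamma(T)=\gamma$. Hence $\gamma\ge1/R$.

The affine function $w\cdot(x-(p+q)/2)$ has coefficients of magnitude at most $R$. On $S$ it has the correct signs and magnitude at least $1/(2R)$. Multiply it by $3dR^2$ and round each coefficient to a nearest integer. Before rounding, its values on $S$ have magnitude at least $3dR/2$. Rounding changes them by at most $(dR+1)/2\le dR$, so the signs are preserved. The new coefficients have magnitude at most $4dR^3$. ∎

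### A.2 Lower bounds

**Proof of Lemma 4.3.** Fix a learner $\mathcal A$ for $n$ domains with $t$ examples each, and fix $N$. Let $F_o(y)$ be the largest index that $\mathcal A$ outputs on any of the finitely many training sets whose points are all entries of $y$. This function is Borel if $\mathcal A$ is.

Take $j$ and $x$ from $P_t$. Let $D_i$ be uniform on the $i$-th block, and let $Q$ choose $D_i$ for a uniformly random $i$. Any labeling of affinely independent points is strictly separated by an affine function. We can perturb this function to have rational coefficients and then clear denominators. There are finitely many blocks, so $Q\in\mathrm{RE}(\mathbb H_d)$.

With probability at least $1-n^2/N$, the $n$ sampled indices are distinct. The training set then misses a point of every block, so it is contained in a view. In that case $\mathcal A$ outputs an index at most $j$ and has error at least $1/(t+1)$ on every $D_i$. Let $N\to\infty$. ∎

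Let $\Delta$ be the set of configurations $z$ such that, for every $i$,
$$
z_{i,0}=\sum_{a=1}^t\lambda_{i,a}z_{i,a}\qquad\text{for some }\lambda_{i,a}>0\text{ with }\sum_{a=1}^t\lambda_{i,a}=1.
$$

**Lemma A.3 (Degenerate configurations).** *Let $U$ be an open set of configurations that meets $\Delta$.*

*(a) For every view $o$, the set $\pi_o(U\cap\Delta)$ is nonempty and open.*

*(b) For every $j$, the set $U$ contains a nonempty open set of $j$-hard configurations.*

*Proof.* Let $z\in U\cap\Delta$.

(a) Keep the coefficients $\lambda_{i,a}$ of $z$ fixed. They are nonzero, so the equation of each block expresses its omitted point as a linear function of the other points. Thus every $y$ near $\pi_oz$ is the projection of a point of $\Delta$ near $z$.

(b) On $\mathbb R^t$, each hypothesis of the finite class $\mathcal H_j$ is constant or has a boundary hyperplane. Translate all points of $z$ by a small common vector so that none lies on one of these hyperplanes. The result is still in $U\cap\Delta$, and every $h\in\mathcal H_j$ labels all nearby configurations as it labels $z$.

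No halfspace realizes a block of $z$, because the negative side of a halfspace is convex. Hence $\mathcal H_j$ realizes no block of a nearby configuration. Finally, affine independence of all blocks is an open dense condition. ∎

**Proof of Lemma 4.4.** (a) Start with $U$ equal to the whole configuration space, and treat the views one at a time. By Lemma A.3(a) and the Baire property, there are a nonempty open set $O\subseteq\pi_o(U\cap\Delta)$ and a number $j_o$ such that $F_o=j_o$ on a comeager subset of $O$. Replace $U$ by $U\cap\pi_o^{-1}(O)$, which is open and still meets $\Delta$.

Preimages of meager sets under coordinate projections are meager. So at the end, $F_o\circ\pi_o=j_o$ holds for all $o$ on a comeager subset of $U$. Put $j=\max_oj_o$. By Lemma A.3(b), this subset contains a $j$-hard configuration.

(b) Choose sets $X_i\subseteq\mathbb R$ with $|X_i|=\aleph_i$. We claim that every coloring of $X_1\times\dots\times X_N$ with countably many colors is constant on a product of two-element sets. For $N=1$ this is the pigeonhole principle. For $N>1$, fixing the last coordinate $y\in X_N$ gives, by induction, such a product in the first $N-1$ coordinates and its color. There are only $\aleph_{N-1}$ possible outcomes, so two values of $y$ give the same one. This proves the claim.

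For $t=1$, identify each $\mathbb R^{I_o}$ with $\mathbb R^N$ and put $F=\max_oF_o$. Color $y\in\mathbb R^N$ by the number $F(y)$ together with all values $h(y_i)$ for $h\in\mathcal H_{F(y)}$ and $i\le N$. The classes are finite, so there are countably many colors.

Take a monochromatic product $\prod_i\{x_{i,0},x_{i,1}\}$ with $x_{i,0}\ne x_{i,1}$. On it $F$ has a constant value $j$, and every $h\in\mathcal H_j$ satisfies $h(x_{i,0})=h(x_{i,1})$ for all $i$. Thus $x$ is $j$-hard and $F_o(\pi_ox)\le j$ for all $o$. ∎

### A.3 Results that need no forcing

**Proof of Theorem 2.** Part 1 follows from Lemmas 4.1 and 4.2(c), and from Lemmas 4.3 and 4.4(a) with $t=d$.

For part 2, if $\mathfrak c<\aleph_\omega$, then $\mathcal Z$ has finite depth over the finite sets, and Lemmas 4.1 and 4.2(a) apply. Otherwise Lemmas 4.3 and 4.4(b) give error at least $1/2$.

For part 3, $\mathcal Z$ has depth at most one over its subsets of size less than $\mathfrak c$. Apply Lemmas 4.1 and 4.2(b). ∎

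**Proof of Corollary 1.** Every hypothesis of $\mathbb H_1$ is monotone. A finite realizable set with both labels has one adjacent pair with opposite labels, and any hypothesis that fits this pair fits the whole set. Hence $f=c$ is a $2$-gauge on $\mathcal Z$. With this gauge, the learner of Lemma 4.1 outputs the smallest consistent class, so it is the worst meta-ERM. It therefore succeeds with two examples per domain.

With one example per domain, this learner always outputs $\mathcal H_1$. That class has error $1/2$ on the realizable domain that is uniform on $\{(1/3,0),(2/3,1)\}$. The second assertion follows from Theorem 2(2), since every learner can be turned into a meta-ERM. ∎

**Proof of Theorem 3.** The left side is clearly at least the right side. For the converse, fix $n$ and $\delta>0$. By Lemma A.1, a number of domains that does not depend on $Q$ suffices to find a finite set $Y$ such that $\rho=\mathbb E_{D\sim Q}D(\mathcal Z\setminus Y)$ has expectation at most $\delta$. On $n$ fresh domains, run a learner that comes within $\delta$ of $\varepsilon^*_Y(n,m)$.

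Condition on $Y$ and suppose $\rho<1$. Let $Q'$ be the law of $D(\cdot\mid Y)$, where $D\sim Q$ is conditioned on $D(Y)>0$. Since $L_{D(\cdot\mid Y)}(\mathcal H)\le L_D(\mathcal H)/D(Y)$, dominated convergence shows that $Q'$ is realizable.

Couple $D\sim Q$ with $D'\sim Q'$ by taking $D'=D(\cdot\mid Y)$ when $D(Y)>0$, and an independent draw from $Q'$ otherwise. Their expected total variation distance is $\rho$. So the laws of the training sets differ by at most $nm\rho$ in total variation, and $|L_Q(\mathcal H)-L_{Q'}(\mathcal H)|\le\rho$ for every class. The conditional error is thus at most
$$
\varepsilon^*_Y(n,m)+\delta+(nm+1)\rho.
$$
This bound is trivial if $\rho=1$. Average over $Y$, let $\delta\to0$, and then let $n\to\infty$. ∎

### A.4 Independence result

We write $q\le p$ when the condition $q$ extends $p$. We use the following standard facts (Kunen, 1980).

- A finite support iteration of ccc partial orders is ccc, and so preserves cardinals.
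- If such an iteration has length $\omega_1$, every real of the extension appears at an earlier stage.
- For an infinite ccc order $\mathbb P$, a set of $|\mathbb P|^{\aleph_0}$ names suffices to name all reals of the extension.
- $\mathfrak c\ne\aleph_\omega$, by König's theorem.

**Proof of Theorem 4.** Put $t=k-1$.

**Step 1: the forcing.** A *box* is a nonempty product of $t$ open intervals with rational endpoints. Let $\mathbb P_0$ consist of the finite partial functions $b$ from $\omega_\omega$ to boxes. A condition is extended by enlarging its domain and shrinking its boxes. This forcing adds distinct Cohen points $\dot x_\alpha\in\mathbb R^t$ for $\alpha<\omega_\omega$, and $b$ forces $\dot x_\alpha\in b(\alpha)$. For $\alpha\notin\operatorname{dom}b$, we read $b(\alpha)$ as $\mathbb R^t$.

Given $\mathbb P_\xi$, choose a set $\Theta_\xi$ of at most $|\mathbb P_\xi|^{\aleph_0}$ names for elements of $\mathcal Z$, so that every element of $\mathcal Z$ in the $\mathbb P_\xi$-extension is named. For finite $S\subseteq\Theta_\xi$, let $\dot c_\xi(S)$ name the level of the set of examples named in $S$. Define
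$$
\mathbb P_{\xi+1}=\left\{(p,g)\ :\ p\in\mathbb P_\xi,\ \ p\Vdash\check g\in\mathbb G_k(\Theta_\xi,\dot c_\xi)\right\},
$$
ordered by extension in both coordinates. Here $g$ is an actual finite function in the ground model. Every partial gauge on $\Theta_\xi$ is such a function, so $\mathbb P_{\xi+1}$ is dense in the usual two-step iteration. Identify $p$ with $(p,\emptyset)$, take unions at limit stages, and put $\mathbb P=\mathbb P_{\omega_1}$.

A condition $p$ is thus a finite object. It consists of a Cohen part $b^p$ and finitely many nonempty gauge parts $g^p_\xi$. By Lemma A.2(c), $\mathbb P$ is a finite support iteration of ccc orders.

Under GCH, induction gives $|\mathbb P_\xi|,|\Theta_\xi|\le\aleph_{\omega+1}$. So the extension satisfies $\aleph_\omega\le\mathfrak c\le\aleph_{\omega+1}$, which proves assertion 1.

Let $Y_\xi$ be the set of examples in the $\mathbb P_\xi$-extension. The sets $Y_\xi$, for $\xi<\omega_1$, form an increasing chain with union $\mathcal Z$. Stage $\xi$ adds a $k$-gauge on $\Theta_\xi$, and choosing one name for each example turns it into a $k$-gauge on $Y_\xi$. Levels are the same in all these models, so it remains a gauge in the final one. This proves assertion 2.

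For assertion 3, fix $N$, names $\dot F_o$, and a condition $p^*$ forcing that these are functions as in $P_t$. We will find an extension of $p^*$ that forces the conclusion of $P_t$. By density, this suffices. The rest of the argument takes place in the ground model.

**Step 2: a model for each view.** Let $\chi$ be a sufficiently large regular cardinal and let $\lhd$ well-order $H(\chi)$. The structure $(H(\chi),\in,\lhd)$ has definable Skolem functions, so intersections of its elementary submodels are elementary.

Enumerate $I=\{e_1,\dots,e_L\}$. For $\ell=L,L-1,\dots,1$, choose an elementary submodel $W_{e_\ell}$ of size $\aleph_\ell$ that contains:

- the iteration, the names $\dot F_o$ and the condition $p^*$;
- every ordinal below $\omega_\ell$;
- the previously chosen ordinals $\alpha_{e_{\ell+1}},\dots,\alpha_{e_L}$.

Then choose $\alpha_{e_\ell}\in\omega_{\ell+1}\setminus W_{e_\ell}$. All later choices lie below $\omega_\ell$. Hence $\alpha_{e'}\in W_e$ exactly when $e'\ne e$.

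For a view $o$, put
$$
M_o=\bigcap_{i=1}^NW_{(i,o_i)}.
$$
This elementary submodel contains every $\xi\le\omega_1$, and $\alpha_e\in M_o$ exactly when $e\in I_o$. A finite set belongs to $M_o$ exactly when all its elements do.

Call a set *visible* if it is contained in some $M_o$. Visibility has the following Helly property:
$$
\text{if every member of }[S]^{\le k}\text{ is visible, then }S\text{ is visible.} \tag{2}
$$
Indeed, if $S$ is not visible, then there is an $i$ such that $S\not\subseteq W_{(i,a)}$ for all $a\in\{0,\dots,t\}$. Choose an element of $S\setminus W_{(i,a)}$ for each $a$. These at most $t+1=k$ elements form a set that is not visible.

**Step 3: admissible conditions.** For a condition $p$, let $U(p)=\prod_{e\in I}b^p(\alpha_e)$. Call $p$ *admissible* if $U(p)$ meets $\Delta$ and every set in the domain of every $g^p_\xi$ is visible.

The condition $p^*$ belongs to every $M_o$. So its Cohen part mentions no $\alpha_e$, and all sets in its gauge parts are visible. Thus $p^*$ is admissible.

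Let $p\in\mathbb P_\eta$ be admissible. An *$o$-reduction* of $p$ in $\mathbb P_\eta$ is a condition $r\in\mathbb P_\eta\cap M_o$ with the following property: every $q\le r$ in $\mathbb P_\eta\cap M_o$ has a common admissible extension with $p$ in $\mathbb P_\eta$. A reduction is compatible with $p$, and its extensions in $\mathbb P_\eta\cap M_o$ are again reductions. A reduction of an admissible extension of $p$ is also a reduction of $p$.

**Claim.** *For every $\eta\le\omega_1$, every admissible $p\in\mathbb P_\eta$ and every view $o$:*

*(i) $p$ has an $o$-reduction in $\mathbb P_\eta$;*

*(ii) if $E\in M_o$ is a dense subset of $\mathbb P_\eta$, then some admissible extension of $p$ in $\mathbb P_\eta$ extends a member of $E$.*

At each $\eta$, (i) implies (ii), because by elementarity a reduction has an extension in $E\cap M_o$. We prove (i) by induction on $\eta$, for all views simultaneously.

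*Base case.* Let $\eta=0$. By Lemma A.3(a), there are boxes $B_e$ with
$$
\prod_{e\in I_o}B_e\subseteq\pi_o(U(p)\cap\Delta).
$$
Let $r$ assign $B_e$ to $\alpha_e$ for $e\in I_o$, and let it agree with $p$ on the other ordinals of $\operatorname{dom}p\cap M_o$. Then $r\in M_o$.

Suppose that $q\le r$ belongs to $M_o$. Its domain is contained in $M_o$. Let $s$ agree with $q$ on that domain, and with $p$ on $\operatorname{dom}p\setminus M_o$. Then $s$ extends both $p$ and $q$. Any point of $\prod_{e\in I_o}q(\alpha_e)$ is the projection of a point of $U(p)\cap\Delta$, and that point lies in $U(s)$. So $s$ is admissible.

*Limit case.* We have $p\in\mathbb P_\xi$ for some $\xi<\eta$. Let $r$ be an $o$-reduction of $p$ in $\mathbb P_\xi$, and let $q\le r$ belong to $\mathbb P_\eta\cap M_o$. The restriction $q{\restriction}\xi$ lies in $\mathbb P_\xi\cap M_o$ and extends $r$. It therefore has a common admissible extension $s\in\mathbb P_\xi$ with $p$.

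Append to $s$ the gauge parts of $q$ from stage $\xi$ onward. The result is a condition that extends $p$ and $q$. It is admissible because the appended sets are contained in $M_o$.

*Successor case.* Let $\eta=\xi+1$, $p=(p',g)$ and $u=u(g)$.

We first enlarge $g$. For each view $o'$, the finite set $u\cap M_{o'}$ belongs to $M_{o'}$. Hence so does the dense set of conditions of $\mathbb P_\xi$ that decide $\dot c_\xi(u\cap M_{o'})$. Apply (ii) at stage $\xi$ once for each view. We may then assume that, for some $v\in\mathbb N$,
$$
p'\Vdash\dot c_\xi(u\cap M_{o'})\le v\qquad\text{for every view }o'.
$$
Extend $g$ to all visible members of $[u]^{\le k}$, giving each new set the value $v$. By (2), every clique of the extension is visible, and so is contained in some $u\cap M_{o'}$. By monotonicity and Lemma A.2(a), $p'$ forces that the extension is a partial gauge. We may therefore assume that $\operatorname{dom}g$ consists of all visible members of $[u]^{\le k}$.

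In particular, $g$ is defined on all of $[u\cap M_o]^{\le k}$. Let $g_o$ be its restriction to this set. Take an $o$-reduction $r'$ of $p'$ in $\mathbb P_\xi$. By elementarity, we may extend $r'$ within $\mathbb P_\xi\cap M_o$ so that it decides $\dot c_\xi(S)$ for every $S\subseteq u\cap M_o$. It then decides whether $g_o$ is a partial gauge. The decision is positive, because $p'$ forces it and $r'$ is compatible with $p'$. Hence
$$
r=(r',g_o)\in\mathbb P_\eta\cap M_o.
$$

Now let $q=(q',g')\le r$ belong to $\mathbb P_\eta\cap M_o$. Since $r'$ is a reduction, $p'$ and $q'$ have a common admissible extension $s'\in\mathbb P_\xi$. Since $u(g')\subseteq M_o$, we have $u(g)\cap u(g')\subseteq u\cap M_o$. Both $g$ and $g'$ extend $g_o$, so they are defined and equal on $[u(g)\cap u(g')]^{\le k}$.

By Lemma A.2(b), $s'$ forces that $g\cup g'$ is a partial gauge. Every set in its domain is visible. Thus $(s',g\cup g')$ is a common admissible extension of $p$ and $q$. This proves the Claim.

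**Step 4: making the blocks hard.** Let $\dot x=(\dot x_{\alpha_e})_{e\in I}$. For each view $o$, the dense set of conditions that decide $\dot F_o(\pi_o\dot x)$ is definable from $\mathbb P$, $\dot F_o$ and the ordinals $\alpha_e$ with $e\in I_o$. It therefore belongs to $M_o$.

Starting from $p^*$, apply part (ii) of the Claim with $\eta=\omega_1$, once for each view. We obtain an admissible $p\le p^*$ and a number $j$ such that
$$
p\Vdash\dot F_o(\pi_o\dot x)\le j\qquad\text{for every view }o.
$$
The open set $U(p)$ meets $\Delta$. By Lemma A.3(b), it contains a product of boxes $\prod_{e\in I}B_e$ that consists of $j$-hard configurations. This property of the product is a first-order statement about the real field with rational parameters, so it also holds in the extension.

Strengthen the Cohen part of $p$ by assigning $B_e$ to $\alpha_e$ for every $e\in I$. The resulting condition forces that $\dot x$ is $j$-hard, and it still forces all the displayed inequalities. This proves assertion 3. ∎

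**Proof of Theorem 1.** The bound $m^*(\mathbb H_d)\le d+1$ follows from Theorem 2(1). If ZFC is consistent, then so is ZFC + GCH. Under GCH we have $\mathfrak c=\aleph_1$, so Theorem 2(2) gives $m^*(\mathbb H_d)=1$.

For $2\le k\le d+1$, pass to the extension of Theorem 4, in which $\mathfrak c=\aleph_{\omega+1}$. There Lemma 4.1 gives $m^*(\mathbb H_d)\le k$, and Lemma 4.3 gives $\varepsilon^*(n,k-1)\ge1/k$ for every $n$. Hence $m^*(\mathbb H_d)=k$. ∎
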